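\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\G}{\widehat{\mathbb{G}}}
\newcommand{\F}{\widehat{\mathbb{F}}}
\newcommand{\Q}{\widehat{Q}}
\newcommand{\FDP}{\mathrm{FDP}_m}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\title{On the limit of the false discovery proportion\\ under sparsity and Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $m$ Gaussian statistics with equi-correlation $\rho_m\to0$, Delattre and Roquain proved that the false discovery proportion (FDP) of the Benjamini-Hochberg procedure is asymptotically normal, the other parameters being fixed. We let the proportion of alternatives, their mean and the level vary with $m$, so that the rejection threshold $t_m$ may vanish. Normality persists as long as $\rho_m\log(1/t_m)\to0$. Beyond this point the FDP does not concentrate: its limit is first a log-normal law with the upper tail moved to $1$, and then a Bernoulli law. The central limit theorem and the transition are extended to non-exchangeable correlation matrices, under conditions that involve only sums over pairs.
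\end{abstract}

\section{Introduction}

The procedure of \citet{BH1995} (BH) is designed to bound the mean of the false discovery proportion (FDP), the fraction of true nulls among the rejected hypotheses. Whether this says anything about a given data set depends on the fluctuations of the FDP. For $m$ independent tests, they are Gaussian and of order $m^{-1/2}$ \citep{Neu2008}. For Gaussian statistics with a fixed equi-correlation, they do not vanish \citep{FDR2007}. \citet{DR2011} filled the gap between these cases: when the equi-correlation $\rho_m$ tends to zero, however slowly, the FDP is asymptotically normal, with fluctuations of order $(m^{-1}+|\rho_m|)^{1/2}$.

This theorem has since been carried over to other dependence structures. \citet{DR2016} allowed general correlation matrices, with conditions on the second and fourth powers of the entries. \citet{KO2024} proved a central limit theorem conditionally on the factors of a factor model with mixing noise. \citet{Sun2026} expanded the limiting mean and variance of the FDP of two-sided tests for small factor loadings. All these results need the BH threshold to have a positive limit, so that a positive fraction of the hypotheses is rejected, and \citet{Sun2026} lists the opposite, sparse, regime as an open question. In that regime, \citet{LS2014} proved that the FDP converges in probability when most correlations are below $(\log m)^{-2-\epsilon}$. We are not aware of a limit law for the FDP of the BH procedure under correlation when the threshold vanishes.

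This paper provides such laws. Let $m_0$ be the number of true nulls, $t$ the deterministic counterpart of the BH threshold, and $L=\log(e/t)$. All three may depend on $m$, and $L$ is of order $\log m$ in the usual sparse models. For an equi-correlation $\rho_m\to0$ we find three regimes:
\begin{itemize}
\item if $\rho_mL\to0$, the FDP is asymptotically normal, with relative fluctuations of order $\{(m_0t)^{-1}+|\rho_m|L\}^{1/2}$. For fixed parameters, this is the theorem of \citet{DR2011};
\item if $\rho_mL$ has a finite positive limit, the FDP converges in law to a log-normal variable whose upper tail is replaced by an atom at $1$;
\item if $\rho_mL\to\infty$, the FDP converges in law to a Bernoulli variable.
\end{itemize}
Under sparsity, a vanishing correlation is thus not enough for the FDP to concentrate, and the boundary is exactly $1/L$. It parallels the boundary $1/\log m$ found by \citet{MY1975} for Gaussian maxima.

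Section~\ref{sec:main} states this result. Section~\ref{sec:proof} proves it, together with a theorem for general correlation matrices which requires neither stationarity, nor mixing, nor a factor structure. Section~\ref{sec:disc} examines the conditions of that theorem on examples.

\section{Setting and main result}\label{sec:main}

Let $\{1,\dots,m\}$ be split into a set $\cH_0$ of $m_0\geq1$ nulls and a set $\cH_1$ of $m_1\geq1$ alternatives, and put $\pi_0=m_0/m$, $\pi_1=m_1/m$. The data are $X_i=\mu\ind{i\in\cH_1}+Y_i$, where $\mu>0$ and $Y\sim\mathcal N(0,\Gamma)$ for a correlation matrix $\Gamma$. We write $\phi$ for the standard Gaussian density, $\Phi$ for its \emph{upper} tail function and $\lambda=\phi/\Phi$. The $p$-values $p_i=\Phi(X_i)$ are uniform on $\cH_0$ and have c.d.f.\ $G_1(s)=\Phi(\Phi^{-1}(s)-\mu)$ on $\cH_1$. Let $\G_0$ and $\G_1$ be the e.c.d.f.'s of the two groups, $\G=\pi_0\G_0+\pi_1\G_1$, and $G(s)=\pi_0s+\pi_1G_1(s)$. Distribution functions are extended by $1$ to the right of $1$.

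At level $\alpha\in(0,1)$, the BH threshold and its FDP are
$$
\tau=\max\{s\in[0,1]:\alpha\G(s)\geq s\},\qquad
\FDP=\frac{m_0\G_0(\tau)}{m\G(\tau)\vee1}.
$$
Since $G_1(s)/s$ decreases strictly from $+\infty$ to $1$, the equation $\alpha G(t)=t$ has exactly one root $t\in(0,\alpha)$. We set
$$
z=\Phi^{-1}(t),\qquad L=\log(e/t),\qquad a_m=\pi_0\alpha .
$$
All of $\cH_0$, $\mu$, $\alpha$ and $\Gamma$ may depend on $m$. We assume throughout that, for some constants $\bar\alpha<1$ and $c>0$,
\begin{equation}\label{A}
\alpha\leq\bar\alpha,\qquad \mu\geq c\sqrt L,\qquad m_0t\to\infty. \tag{A}
\end{equation}
The second condition makes $G$ cross the line $s/\alpha$ transversally. The third says that the expected number of false discoveries at threshold $t$ diverges, at any speed. Note that $\lambda(z)^2\asymp L$.

Condition \eqref{A} holds when $\mu$ and $\alpha$ are fixed and $\pi_0$ has a limit in $(0,1)$. It also holds in the sparse model of \citet{DJ2004}, where $m_1\sim m^{1-\beta}$ with $\beta\in(0,1)$, $\mu=\sqrt{2r\log m}$ and $\alpha$ is fixed, as soon as $r>(1-\sqrt{1-\beta})^2$. Indeed, $t=m^{-q+o(1)}$ there, with $q=\beta$ if $r\geq\beta$ and $q=(\beta+r)^2/(4r)<1$ otherwise.

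\begin{theorem}\label{th:main}
Assume \eqref{A}, and let $\Gamma_{ij}=\rho_m$ for $i\neq j$, where $\rho_m\geq-1/(m-1)$ and $\rho_m\to0$.
\begin{itemize}
\item[(i)] If $\rho_mL\to0$, then
$$
\left(\frac{1-t}{m_0t}+\rho_m\frac{\phi(z)^2}{t^2}\right)^{-1/2}\left(\frac{\FDP}{\pi_0\alpha}-1\right)\leadsto\mathcal N(0,1).
$$
\end{itemize}
Suppose now that $a_m\to a\in(0,1)$. Let $b=\sqrt{2\log(1/a)}$ and $U\sim\mathcal N(0,1)$.
\begin{itemize}
\item[(ii)] If $2\rho_mL\to\theta\in(0,\infty)$, then
$$
\FDP\leadsto a\,e^{\sqrt\theta U-\theta/2}\,\ind{U<u_\theta}+\ind{U\geq u_\theta},\qquad
u_\theta=\begin{cases}(\theta+b^2)/(2\sqrt\theta)&\text{if }\theta\leq b^2,\\ b&\text{if }\theta>b^2.\end{cases}
$$
\item[(iii)] If $\rho_mL\to\infty$, then $\FDP\leadsto\ind{U\geq b}$.
\end{itemize}
\end{theorem}

For fixed parameters $L$ is bounded, and (i) gives both cases of Theorem~2.1 of \citet{DR2011}. Case (ii) contains a second transition. For $\theta\leq b^2$ the limit is $\min(1,ae^{\sqrt\theta U-\theta/2})$, whereas for $\theta>b^2$ it puts no mass between $e^{-(\sqrt\theta-b)^2/2}$ and $1$. The constant $\Phi(b)$ in (iii) already appears in \citet{FDR2007}, as the limit of the mean FDP when $m\to\infty$ and then $\rho\to0$, with a proportion of nulls tending to one.

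\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{A result for general correlation matrices}

For a set $\cH$ of $n$ indices and $s\in(0,1)$, let $L_s=\log(e/s)$ and
\begin{equation}\label{eq:def}
\gamma=\frac1{n^2}\sum_{i\neq j}\Gamma_{ij},\qquad
\Delta=\frac1{n^2}\sum_{i\neq j}(L_s\Gamma_{ij})^2\exp\left(\frac{2L_s|\Gamma_{ij}|}{1+|\Gamma_{ij}|}\right),\qquad
v=\frac1{ns}+L_s|\gamma|+\Delta,
\end{equation}
where the sums run over $\cH$. The quantity $\Delta$ resembles the sums of the normal comparison lemma \citep{Ber1964}, but it is quadratic rather than linear in small correlations. We write $\gamma_0,\Delta_0,v_0$ when $(\cH,s)=(\cH_0,t)$, and $\gamma_1,\Delta_1,v_1$ when $(\cH,s)=(\cH_1,G_1(t))$. We have $L_s|\gamma|\leq\sqrt\Delta$ and
\begin{equation}\label{eq:m1}
m_1G_1(t)=mt(1-a_m)/\alpha\geq(1-\bar\alpha)m_0t .
\end{equation}
Hence, under \eqref{A}, $v_k\to0$ if and only if $\Delta_k\to0$, for $k=0,1$.

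Let $H_\ell$ be the monic Hermite polynomials, $\bar H_\ell=m_0^{-1}\sum_{i\in\cH_0}H_\ell(Y_i)$, and
$$
M_m(w)=\sum_{0\leq\ell\leq\sqrt L}\frac{(w\sqrt{2L})^\ell}{\ell!}\,\bar H_\ell,\qquad w\in[0,1].
$$

\begin{theorem}\label{th:gen}
Assume \eqref{A}, and let $\Gamma$ be any sequence of correlation matrices with $\Delta_1\to0$.
\begin{itemize}
\item[(i)] If $\Delta_0\to0$, then $\FDP/a_m\to1$ in probability. If also $v_1(\log v_0)^4\to0$, then
\begin{equation}\label{eq:lin}
\frac{\FDP}{a_m}-1=\frac{\G_0(t)-t}{t}+o_P(\sqrt{v_0})=O_P(\sqrt{v_0}).
\end{equation}
If in addition $\Delta_0=o(v_0)$, then
\begin{equation}\label{eq:clt}
\left(\frac{1-t}{m_0t}+\gamma_0\frac{\phi(z)^2}{t^2}\right)^{-1/2}\left(\frac{\FDP}{a_m}-1\right)\leadsto\mathcal N(0,1).
\end{equation}
\item[(ii)] Let $t\to0$, $a_m\to a\in(0,1)$ and $\Delta_0=O(1)$. Then $\FDP\to a$ in probability if and only if
\begin{equation}\label{eq:iff}
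\frac{L^2}{m_0^2}\sum_{i\neq j\in\cH_0}\Gamma_{ij}^2\to0 .
\end{equation}
Moreover, $(M_m)$ is tight in $C[0,1]$. Along any subsequence on which $M_m\leadsto M$ with $\P(a\max M=1)=0$,
\begin{equation}\label{eq:crit}
\FDP\leadsto aM(1)\,\ind{a\max M<1}+\ind{a\max M\geq1}.
\end{equation}
\end{itemize}
\end{theorem}

Theorem~\ref{th:main}(i) is a special case. In that setting $\gamma_0=(1-1/m_0)\rho_m$, and both $\Delta_0$ and $\Delta_1$ are $O(\rho_m^2L^2)=o(v_0)$. By \eqref{eq:m1} and $G_1(t)\geq t$, we have $v_1=O(v_0)$. So \eqref{eq:clt} applies. The variance in \eqref{eq:clt} is of order $v_0$ (Lemma~\ref{lem:clt}), so $\gamma_0$ can be replaced by $\rho_m$. In cases (ii) and (iii) of Theorem~\ref{th:main}, $\Delta_1$ need not vanish, and we complete their proof in Section~\ref{sec:equi}.

\subsection{Proof of Theorem~\ref{th:gen}}

Because $t$ may vanish, we work with the ratios $\G_k(s)/s$ instead of using the functional delta method. Below, $C$ denotes constants that depend only on $c$ and $\bar\alpha$; any further dependence is shown by a subscript. Put $Q(s)=\alpha\pi_1G_1(s)/s$ and $\Q(s)=\alpha\pi_1\G_1(s)/s$, so that $Q(t)=1-a_m$. The classical identity $\alpha\G(\tau)=\tau$ gives
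\begin{equation}\label{eq:id}
\FDP=a_m\G_0(\tau)/\tau=1-\Q(\tau)\qquad\text{on }\{\tau>0\}.
\end{equation}
The next two propositions hold under \eqref{A} for every $\Gamma$.

\begin{proposition}\label{prop:Q}
There is $\kappa\in(0,1)$, depending only on $c$, such that $s^\kappa Q(s)$ is nonincreasing on $[e^{-2L},1]$. Furthermore, for $D\geq1$,
\begin{equation}\label{eq:far}
\E\sup_{Dt\leq s\leq1}\Q(s)\leq CD^{-\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
With $x=\Phi^{-1}(s)$, the derivative of $\log Q$ with respect to $\log s$ is $\lambda(x-\mu)/\lambda(x)-1$. The function $(\log\lambda)'(y)=\lambda(y)-y$ is positive, tends to $+\infty$ at $-\infty$, and is equivalent to $1/y$ at $+\infty$. It is therefore at least $c'/(1+y_+)$ for an absolute constant $c'>0$. For $s\geq e^{-2L}$ we have $1+x_+\leq3\sqrt L$, so $\lambda(x-\mu)/\lambda(x)\leq e^{-cc'/3}=:1-\kappa$.

On $[s,2s]$, $\Q$ is at most $\alpha\pi_1\G_1(2s)/s$. For $t\leq s\leq1$, this has mean at most $2Q(s)\leq2(s/t)^{-\kappa}$. Summing over $s=2^jDt$ gives \eqref{eq:far}.
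\end{proof}

Let $w_m(s)=\min\{1,\sqrt{\log(1/s)/L}\}$.

\begin{proposition}\label{prop:transfer}
Let $t\to0$, $a_m\to a\in(0,1)$ and $t/\tau=O_P(1)$. Let $(N_m)$ be a tight sequence in $C[0,1]$ such that, for every $D\geq1$,
\begin{equation}\label{eq:profile}
\sup_{t/D\leq s\leq1}\big|\G_0(s)/s-N_m(w_m(s))\big|=o_P(1).
\end{equation}
Then $\min\{|\FDP-aN_m(1)|,\,1-\FDP\}=o_P(1)$. If also $N_m\leadsto M$ and $\P(a\max M=1)=0$, then \eqref{eq:crit} holds.
\end{proposition}

\begin{proof}
Fix $D$. As $w_m\to1$ uniformly on $[t/D,Dt]$, tightness and \eqref{eq:id} give $\FDP=aN_m(1)+o_P(1)$ on $\{t/D\leq\tau\leq Dt\}$. By \eqref{eq:id} and \eqref{eq:far},
\begin{equation}\label{eq:one}
\E\big[(1-\FDP)\ind{\tau\geq Dt}\big]\leq CD^{-\kappa}.
\end{equation}
Letting $m\to\infty$ and then $D\to\infty$ proves the first claim.

Let $\epsilon>0$. On $\{a\max N_m<1-\epsilon,\ \tau\geq Dt\}$, \eqref{eq:id} and \eqref{eq:profile} give $1-\FDP\geq\epsilon-o_P(1)$. By \eqref{eq:one}, this event has probability at most $CD^{-\kappa}/\epsilon+o(1)$. Hence $\FDP=aN_m(1)+o_P(1)$ on $\{a\max N_m<1-\epsilon\}$.

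Next, $w_m$ maps $[Dt,1]$ onto $[0,1-o(1)]$. On $\{a\max N_m>1+\epsilon\}$, outside an event of vanishing probability, some $s\geq Dt$ therefore satisfies $a_m\G_0(s)\geq s$, which forces $\tau\geq Dt$. By \eqref{eq:one}, $\FDP=1+o_P(1)$ on $\{a\max N_m>1+\epsilon\}$. Finally, $\limsup_m\P(|a\max N_m-1|\leq\epsilon)$ tends to $0$ with $\epsilon$, and the continuous mapping theorem concludes.
\end{proof}

We now prove the theorem from Lemmas~\ref{lem:cov}, \ref{lem:ratio} and~\ref{lem:clt}, which are established in Section~\ref{sec:ecdf}.

\paragraph{Proof of (i).}
Let $\epsilon_m\to0$ satisfy $v_0+v_1=o(\epsilon_m^2)$. We first show that
\begin{equation}\label{eq:loc}
\P(|\tau/t-1|>\epsilon_m)\to0 .
\end{equation}
Fix $D\geq2$. For $s\leq2Dt$ we have $G_1(s)\leq2DG_1(t)$, and $\alpha\pi_1G_1(t)\leq t$. Lemma~\ref{lem:cov}, applied to each group, gives $\var(\alpha\G(s))\leq C_Dt^2(v_0+v_1)$ for such $s$.

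At $s=t(1-\epsilon_m)$, Proposition~\ref{prop:Q} gives $\alpha G(s)-s\geq t\epsilon_m/C$. By Chebyshev's inequality, $\tau\geq t(1-\epsilon_m)$ with probability tending to one.

Let $\kappa'=\kappa(1-\bar\alpha)$. Since $\alpha G'(t)=1+tQ'(t)\leq1-\kappa'$ and $G$ is concave, $\alpha G(t+ty)\leq t+(1-\kappa')ty$ for $y\geq0$. Put $y_j=\epsilon_m(1+\kappa')^j$. If $\tau/t-1\in[y_j,y_{j+1}]$, then
$$
\alpha(\G-G)(t+ty_{j+1})\geq ty_j-(1-\kappa')ty_{j+1}=\kappa'^2ty_j .
$$
Hence $\P(1+\epsilon_m\leq\tau/t\leq D)\leq C_D(v_0+v_1)\sum_jy_j^{-2}\to0$. On $\{\tau\geq Dt\}$, Lemma~\ref{lem:ratio}(a) and \eqref{eq:id} give $\Q(\tau)\geq1-\bar\alpha-o_P(1)$. By \eqref{eq:far}, this event has probability at most $CD^{-\kappa}+o(1)$. As $D$ is arbitrary, \eqref{eq:loc} follows. Together with Lemma~\ref{lem:ratio}(a) and \eqref{eq:id}, it yields $\FDP/a_m\to1$.

If $v_1(\log v_0)^4\to0$, we can choose $\epsilon_m$ so that $\epsilon_m(\log v_0)^2\to0$ as well. Let $W(s)=\G_0(s)-s$ and $I=[t-t\epsilon_m,t+t\epsilon_m]$. We use the dyadic argument of Rademacher and Menshov. Cut $I$ into $2^j$ equal intervals. By Lemma~\ref{lem:cov}, the second moments of the $2^j$ increments of $W$ sum to at most $Ct^2\epsilon_mv_0$, which also bounds the second moment of the largest increment. Since $\G_0$ is monotone, inside one interval $W$ differs from its value at the left end by at most the absolute increment plus the length of the interval. Summing over $0\leq j\leq k=\lceil\log_2(1/v_0)\rceil$, we get
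$$
\Big\|\sup_{s\in I}|W(s)-W(t)|\Big\|_2\leq Ct\big\{(k+2)\sqrt{\epsilon_mv_0}+2^{-k}\big\}=o(t\sqrt{v_0}).
$$
As $\FDP/a_m-1=W(\tau)/\tau$ and $W(t)=O_P(t\sqrt{v_0})$, this and \eqref{eq:loc} prove \eqref{eq:lin}. Then \eqref{eq:clt} follows from Lemma~\ref{lem:clt}.

\paragraph{Proof of (ii).}
Choose $D$ with $(1-\bar\alpha)D^\kappa>2$. By Proposition~\ref{prop:Q}, $Q(t/D)>2$ for large $m$. Since $G_1(t)/D\leq G_1(t/D)\leq G_1(t)$, Lemma~\ref{lem:cov} gives $\Q(t/D)/Q(t/D)\to1$ in probability. Hence $\P(\tau\geq t/D)\to1$. By Lemma~\ref{lem:ratio}(b), Proposition~\ref{prop:transfer} applies with $N_m=M_m$, and \eqref{eq:crit} follows.

If \eqref{eq:iff} holds, then $M\equiv1$ by Lemma~\ref{lem:ratio}(c), so $\FDP\to a$. Conversely, if $\FDP\to a<1$, then $M_m(1)\to1$ in probability by the first claim of Proposition~\ref{prop:transfer}, and Lemma~\ref{lem:ratio}(c) gives \eqref{eq:iff}. \qed

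\subsection{The non-Gaussian regimes of the equi-correlated model}\label{sec:equi}

We prove Theorem~\ref{th:main}(ii) and (iii). In both cases $L\to\infty$, and $\rho=\rho_m>0$ for large $m$. Write $Y_i=\sqrt\rho\,U+\sqrt{1-\rho}\,\xi_i$, with $U,\xi_1,\dots,\xi_m$ i.i.d.\ standard Gaussian. Given $U=u$, the $Y_i$ are independent, and their density divided by $\phi$ is
$$
(1-\rho)^{-1/2}e^{-\rho u^2/(2-2\rho)}\;q_u(\sqrt\rho\,y)^{1/(1-\rho)},\qquad\text{where } q_u(w)=e^{uw-w^2/2}.
$$
The function $q_u$ is bounded and Lipschitz, and this ratio equals $q_u(\sqrt\rho\,y)+o(1)$ uniformly in $y$. For a standard Gaussian $Z$, $\E(|Z-x_+|\mid Z\geq x)$ is bounded in $x\in\R$. Averaging the ratio over $\{Z\geq x\}$ therefore gives
\begin{equation}\label{eq:tilt}
\sup_{x\in\R}\left|\frac{\P(Y_1\geq x\mid U=u)}{\Phi(x)}-q_u(\sqrt\rho\,x_+)\right|\to0 .
\end{equation}
Let $F_u$ be the conditional c.d.f.\ of a null $p$-value. It is $C_u$-Lipschitz, so $\G_0(s)/s$ has conditional variance at most $C_u/(m_0s)$. Over a geometric grid of $[t/D,1]$ with ratio $e^\epsilon$, these variances sum to $O(1/(m_0t))$. Using monotonicity between grid points and letting $\epsilon\to0$, we obtain
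\begin{equation}\label{eq:equi}
\sup_{t/D\leq s\leq1}\big|\G_0(s)/s-q_U(\sqrt\rho\,\Phi^{-1}(s)_+)\big|=o_P(1).
\end{equation}
This holds given $U=u$ for each $u$, hence also unconditionally.

Consider case (ii). Since $\Phi^{-1}(s)_+-\sqrt{2\log(1/s)}$ is bounded, \eqref{eq:equi} gives \eqref{eq:profile} with $N_m(w)=M(w)=q_U(\sqrt\theta\,w)$. Apply \eqref{eq:tilt} at $x=\Phi^{-1}(t/D)-\mu$. With \eqref{eq:m1} and the conditional Chebyshev inequality, it gives $\Q(t/D)/Q(t/D)\geq\min M-o_P(1)$. By Proposition~\ref{prop:Q},
$$
\limsup_m\P(\tau<t/D)\leq\P\big((1-\bar\alpha)D^\kappa\min M\leq1\big),
$$
which tends to $0$ as $D\to\infty$. So Proposition~\ref{prop:transfer} applies. It remains to observe that $a\max M-1$ has the sign of $U-u_\theta$, because $u_\theta=\min_{0<w\leq\sqrt\theta}\,(w^2+b^2)/(2w)$.

Consider case (iii). Given $U=u>b$, the point $s=\Phi(u/\sqrt\rho)$ satisfies $\log(1/s)=o(L)$, so $s/t\to\infty$. By \eqref{eq:equi}, $a_m\G_0(s)/s\to ae^{u^2/2}>1$. Hence $\tau/t\to\infty$ in probability on $\{U>b\}$, and $\FDP\to1$ there by \eqref{eq:id} and \eqref{eq:far}.

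On $\{U<b,\ \tau\geq Dt\}$, \eqref{eq:id} and \eqref{eq:equi} give $\Q(\tau)\geq1-ae^{U_+^2/2}-o_P(1)$, and $1-ae^{U_+^2/2}>0$. By \eqref{eq:far}, the probability of this event vanishes when $m\to\infty$ and then $D\to\infty$. On $\{\tau\leq Dt\}$, including the case $\tau=0$,
$$
\FDP\leq\sup_{0<s\leq1}\frac{\G_0(s)}{F_U(s)}\ \sup_{0<s\leq Dt}\frac{F_U(s)}{s}.
$$
Given $U$, the first ratio is a reverse martingale of mean one, so its supremum is $O_P(1)$ by Doob's inequality. The second supremum tends to $0$ by \eqref{eq:tilt}, because $\sqrt\rho\,\Phi^{-1}(Dt)\to\infty$. Thus $\FDP\to0$ on $\{U<b\}$. \qed

\subsection{Convergence of the e.c.d.f.'s in the tail}\label{sec:ecdf}

In this section, $Y_1,\dots,Y_n$ are jointly Gaussian and standard, with correlation matrix $\Gamma$, and $\F$ is the e.c.d.f.\ of the $\Phi(Y_i)$. We take any $t\in(0,1)$ and define $z$, $L$, $w_m$ and $M_m$ as before, with $n$ in place of $m_0$. The quantities $\gamma,\Delta,v$ are those of \eqref{eq:def} with $s=t$. Put
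$$
\omega(r)=(Lr)^2e^{2Lr/(1+r)},\qquad \omega_{ij}=\omega(|\Gamma_{ij}|)\ind{i\neq j},
$$
so that $\Delta=n^{-2}\sum_{i,j}\omega_{ij}$. We will use that $tL\leq1$ and $Ln^{-2}\sum_{i\neq j}|\Gamma_{ij}|\leq\sqrt\Delta$.

Means and norms of functions on $\R$ refer to the standard Gaussian law. For $f\in L^2$, let
$$
f_\ell=\E(fH_\ell),\qquad f^{[k]}=\sum_{\ell\geq k}\frac{f_\ell}{\ell!}H_\ell,\qquad K_f^{[k]}(r)=\sum_{\ell\geq k}\frac{f_\ell^2}{\ell!}r^\ell .
$$
By Mehler's formula, $\E f^{[k]}(Y_i)f^{[k]}(Y_j)=K_f^{[k]}(\Gamma_{ij})$, and its modulus is at most $K_f^{[k]}(|\Gamma_{ij}|)$. The hypercontractive inequality of \citet{Nel1973} states that $K_f^{[0]}(r)\leq\|f\|_{1+r}^2$ for $r\in[0,1]$. In particular,
\begin{equation}\label{eq:hyp}
K_f^{[0]}(r)\leq(\E|f|)^{2/(1+r)}\qquad\text{if }|f|\leq1 .
\end{equation}

\begin{lemma}\label{lem:cov}
Let $|f|\leq1$ and $\E|f|\leq\delta t$, where $\delta\leq D$ and $D\geq1$. For $r\in[0,1]$ and $k\geq0$,
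$$
K_f^{[k]}(r)\leq C_D\,\delta t^2\min(1,Lr)^k e^{2Lr/(1+r)} .
$$
In particular $f_1^2\leq C_D\delta t^2L$, $K_f^{[2]}(r)\leq C_D\delta t^2\omega(r)$, and $\var\big(n^{-1}\sum_if(Y_i)\big)\leq C_D\delta t^2v$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyp}, $K_f^{[0]}(r)\leq D\delta t^2e^{2Lr/(1+r)}$. This settles the case $Lr\geq1$. For $Lr<1$, use $K_f^{[k]}(r)\leq(Lr)^kK_f^{[0]}(1/L)$. Likewise $f_1^2\leq LK_f^{[0]}(1/L)$. The variance is at most $\delta t/n+f_1^2\gamma+n^{-2}\sum_{i\neq j}K_f^{[2]}(|\Gamma_{ij}|)$.
\end{proof}

The next lemma is a reduction principle in the spirit of \citet{DT1989}, here for relative errors. A union bound over the $L$ scales between $t$ and $1$ would miss the threshold \eqref{eq:iff}, so we use one only for the Hermite components of degree above $\sqrt L$.

\begin{lemma}\label{lem:ratio}
Let $nt\to\infty$ and $D\geq1$.
\begin{itemize}
\item[(a)] If $\Delta\to0$, then $\sup_{t/D\leq s\leq1}|\F(s)/s-1|=o_P(1)$.
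\item[(b)] If $\Delta=O(1)$ and $t\to0$, then $(M_m)$ is tight in $C[0,1]$ and
$$\sup_{t/D\leq s\leq1}|\F(s)/s-M_m(w_m(s))|=o_P(1).$$
\item[(c)] Under the conditions of (b), the following are equivalent: $L^2n^{-2}\sum_{i\neq j}\Gamma_{ij}^2\to0$; $\max|M_m-1|=o_P(1)$; $M_m(1)-1=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt L\rfloor$. For $\ell\geq1$, the $\ell$-th Hermite coefficient of $\chi_s=\ind{\Phi(\cdot)\leq s}$ is $c_\ell(s)=(\phi H_{\ell-1})(\Phi^{-1}(s))$. Thus
\begin{equation}\label{eq:dec}
\frac{\F(s)}s=1+\sum_{\ell=1}^k\frac{c_\ell(s)}{s\,\ell!}\bar H_\ell+R(s),\qquad R(s)=\frac1{ns}\sum_i\chi_s^{[k+1]}(Y_i).
\end{equation}

\emph{Low degrees.} Put $d_\ell=n^{-2}\sum_{i,j}(2L|\Gamma_{ij}|)^\ell/\ell!$, so that $\|(2L)^{\ell/2}\bar H_\ell/\ell!\|_2^2\leq d_\ell$. Taking $r=\ell/(2L)$ in \eqref{eq:hyp}, as in the proof of the level-$\ell$ inequalities \citep[Chapter~9]{OD2014}, gives
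$$
\frac{c_\ell(s)^2}{s^2\ell!}\leq D\Big(\frac{2eL}\ell\Big)^\ell\leq eD\sqrt\ell\,\frac{(2L)^\ell}{\ell!}\qquad(s\geq t/D,\ 1\leq\ell\leq k).
$$
So the supremum of the modulus of the term of degree $\ell$, in \eqref{eq:dec} or in $M_m$, has $L^2$ norm at most $C_D\ell^{1/4}d_\ell^{1/2}$. We have $d_1\leq2(L/n+\sqrt\Delta)$. For $r\in[0,1]$ and $A=Lr$,
$$
\sum_{\ell=2}^k\ell^2\frac{(2A)^\ell}{\ell!}\leq8A^2\sum_{j=0}^k\frac{(2A)^j}{j!}\leq8A^2\min\big(e^{2A},4^ke^{A/2}\big).
$$
The right side is at most $C\omega(r)$. Indeed, $2A\leq2A/(1+r)+18$ when $A\leq3\sqrt L$, and $4^ke^{A/2}\leq e^A\leq e^{2A/(1+r)}$ otherwise. For $r=1$, which covers the diagonal terms, it is also at most $C/t$. Hence $\sum_{\ell=2}^k\ell^2d_\ell\leq C(\Delta+1/(nt))$. By the Cauchy-Schwarz inequality, for every $k_0\geq1$,
\begin{equation}\label{eq:low}
\sum_{k_0<\ell\leq k}\ell^{1/4}d_\ell^{1/2}\leq Ck_0^{-1/4}\Big(\Delta+\frac1{nt}\Big)^{1/2}.
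\end{equation}

\emph{High degrees.} Fix $\epsilon\in(0,1)$ and let $\mathcal S$ consist of $1$ and of the points $e^{\epsilon j}t/D<1$, $j\geq0$. Note that $R(1)=0$. In $\sum_{s\in\mathcal S}\E R(s)^2$, the diagonal terms contribute at most $C_{D,\epsilon}/(nt)$. A pair $i\neq j$ with $|\Gamma_{ij}|=r$ contributes at most $n^{-2}\Sigma(r)$, where $\Sigma(r)=\sum_{s\in\mathcal S}s^{-2}K_{\chi_s}^{[k+1]}(r)$. If $r\sqrt L>e^{-3}$, then \eqref{eq:hyp} gives
$$
\Sigma(r)\leq\sum_{s\in\mathcal S}s^{-2r/(1+r)}\leq C_{D,\epsilon}\,r^{-1}e^{2Lr/(1+r)}\leq C_{D,\epsilon}\,\omega(r)/\sqrt L .
$$
If $r\sqrt L\leq e^{-3}$, we use \eqref{eq:hyp} at $1/\sqrt L$, and $|\mathcal S|\leq C_{D,\epsilon}L$, to get
$$
\Sigma(r)\leq C_{D,\epsilon}\,L\,(r\sqrt L)^{k+1}e^{2\sqrt L}\leq C_{D,\epsilon}\,(Lr)^2e^{-\sqrt L}.
$$
Therefore
\begin{equation}\label{eq:high}
\E\max_{s\in\mathcal S}R(s)^2\leq C_{D,\epsilon}\Big(\frac1{nt}+\frac\Delta{\sqrt L}\Big).
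\end{equation}

\emph{Conclusion.} If $s$ lies between consecutive points $s'<s''$ of $\mathcal S$, then
\begin{equation}\label{eq:interp}
e^{-\epsilon}\F(s')/s'\leq\F(s)/s\leq e^\epsilon\F(s'')/s''.
\end{equation}
Claim (a) follows from $d_1\to0$, \eqref{eq:low} with $k_0=1$, \eqref{eq:high} and \eqref{eq:interp}, as $\epsilon$ is arbitrary.

In case (b), each $L^{\ell/2}\bar H_\ell$ is bounded in $L^2$. By \eqref{eq:low}, $(M_m)$ is then tight and $\max|M_m|$ is bounded in $L^2$. For fixed $\ell$, $c_\ell(s)/s$ is continuous on $(0,1]$ and equivalent to $(2\log(1/s))^{\ell/2}$ at $0$. Hence $c_\ell(s)/s=(2L)^{\ell/2}(w_m(s)^\ell+o(1))$ uniformly on $[t/D,1]$. We use this for $\ell\leq k_0$, bound the other terms by \eqref{eq:low} and \eqref{eq:high}, and let $k_0\to\infty$. This proves the approximation on $\mathcal S$. It extends to $[t/D,1]$ by \eqref{eq:interp} and tightness, since $w_m$ varies by at most $\sqrt{\epsilon/L}$ between consecutive points.

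For (c), the bound on $\Delta$ implies that every power of $L|\Gamma_{ij}|$ has a bounded average over the pairs $i\neq j$. If the average of the squares tends to $0$, then so does the average of every positive integer power, by the Cauchy-Schwarz inequality. Also $L^\ell/n\to0$. Thus $d_\ell\to0$ for each $\ell\geq1$, and $\max|M_m-1|=o_P(1)$ by \eqref{eq:low}. Finally, suppose that $M_m(1)-1=o_P(1)$. The quadratic Gaussian polynomial $L\bar H_2$ is bounded in $L^2$, hence in $L^4$, so $(M_m(1)-1)L\bar H_2$ is uniformly integrable. Its mean, which is $2L^2n^{-2}\sum_{i,j}\Gamma_{ij}^2$ for $L\geq4$, therefore tends to $0$.
\end{proof}

The last lemma is the main step. Its hypothesis concerns only pairs of variables, and we avoid estimating joint exceedances of three or four of them. We use Stein's method through Gaussian integration by parts \citep{Cha2009,NP2009}, and bound the resulting kernel in $L^1$ by shifting the Gaussian vector.

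\begin{lemma}\label{lem:clt}
Let $t\leq\bar\alpha$, $nt\to\infty$ and $\Delta=o(v)$. Put $\sigma^2=(1-t)/(nt)+\gamma\lambda(z)^2$. Then $\sigma^2\asymp v$ and $(\F(t)-t)/(t\sigma)\leadsto\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Let $\chi=\ind{\cdot\geq z}$ and $S_0=(nt)^{-1/2}\sum_i\chi^{[2]}(Y_i)$. The empirical mean $\bar Y$ has variance $\gamma+1/n\geq0$, and
$$
\frac{\F(t)-t}t=\lambda(z)\bar Y+\frac{S_0}{\sqrt{nt}},\qquad
\sigma^2=\lambda(z)^2\var\bar Y+\frac{\|\chi^{[2]}\|_2^2}{nt^2}.
$$
The ratio $\|\chi^{[2]}\|_2^2/t=1-t-\phi(z)^2/t$ is positive and continuous on $(0,\bar\alpha]$, and tends to $1$ at $0$. As $\lambda(z)^2\asymp L$ and $L/n\leq1/(nt)$, we get $\sigma^2\asymp1/(nt)+L|\gamma|\sim v$.

By Lemma~\ref{lem:cov}, $\var(S_0/\sqrt{nt})\leq C(1/(nt)+\Delta)$. If $ntL|\gamma|\to\infty$, this is $o(\sigma^2)$, and the result follows because $\bar Y$ is Gaussian. Passing to subsequences, we may thus assume that $ntL|\gamma|$ is bounded. Then
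$$
\eta:=nt\Delta+tL^2/n\to0 .
$$
Let $Z=\bar Y/\|\bar Y\|_2$, or an independent standard Gaussian if $\bar Y=0$. It suffices to prove that, locally uniformly in $(x,y)\in\R^2$,
\begin{equation}\label{eq:cf}
\E e^{\ii xS_0+\ii yZ}-\exp\Big(-\frac{x^2\|\chi^{[2]}\|_2^2}{2t}-\frac{y^2}2\Big)\to0 .
\end{equation}

\emph{Step 1: trimming and smoothing.} The largest eigenvalue $\Lambda$ of $\Gamma$ is at most $1+\|\Gamma-I\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Hence
\begin{equation}\label{eq:eta}
t\sum_{i,j}\omega_{ij}\leq n\eta,\qquad tL^2\Lambda^2\leq2n\eta,\qquad L\Lambda/n\to0 .
\end{equation}
The covariances $\zeta_i=\cov(Y_i,Z)$ satisfy $|\zeta|^2=\cov(\sum_i\zeta_iY_i,Z)\leq\Lambda^{1/2}|\zeta|$, so $|\zeta|^2\leq\Lambda$. Let
$$
J=\Big\{i:\ t\sum_j\omega_{ij}\leq\sqrt\eta,\ \ L\zeta_i^2\leq1\Big\}.
$$
Its complement has at most $n\sqrt\eta+L\Lambda=o(n)$ elements.

Fix $\epsilon\in(0,1)$ and let $I_\epsilon=[z,z+\epsilon/\sqrt L]$. Let $h$ be the continuous function that equals $0$ to the left of $I_\epsilon$, equals $1$ to its right, and is affine on it. Since $|z|\leq C\sqrt L$, at distance $O(1/\sqrt L)$ from $z$ we have
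\begin{equation}\label{eq:phi}
\phi\asymp t\sqrt L,\qquad|\phi'|\leq CtL,\qquad|\phi''|\leq CtL^{3/2}.
\end{equation}
Thus $\E|\chi-h|\leq C\epsilon t$. The Hermite coefficients $h_1=\E h'$ and $h_2=\E(h'H_1)$ satisfy $0\leq h_1\leq Ct\sqrt L$ and $|h_2|\leq CtL$. Put $f=h^{[2]}$ and $S=(nt)^{-1/2}\sum_{i\in J}f(Y_i)$. Lemma~\ref{lem:cov} gives
$$
\limsup\|S-S_0\|_2\leq C\sqrt\epsilon,\qquad\text{and also}\qquad\|f-\chi^{[2]}\|_2\leq C\sqrt{\epsilon t}.
$$
So it is enough to prove \eqref{eq:cf} with $(S,f)$ in place of $(S_0,\chi^{[2]})$, for fixed $\epsilon$. From now on all indices range over $J$, and matrices are restricted to $J$.

\emph{Step 2: integration by parts.} Let $g_0(y)=\phi(y)^{-1}\int_y^\infty(h-\E h)\phi$, the bounded Lipschitz solution of Stein's equation $yg_0-g_0'=h-\E h$. It is nonnegative because $h$ is nondecreasing, and $\E g_0=h_1$. The function $g=g_0-h_1$ solves $yg-g'=f$, and $g=\sum_{\ell\geq2}h_\ell H_{\ell-1}/\ell!$. In particular $\E g=0$ and $\|g\|_2^2\leq\|f\|_2^2\leq t$. Gaussian integration by parts gives
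$$
\E\big[Se^{\ii xS}\big]=\ii x\,\E\big[Te^{\ii xS}\big],\qquad
\E\big[Ze^{\ii xS+\ii yZ}\big]=\ii\,\E\big[(y+xT')e^{\ii xS+\ii yZ}\big],
$$
where
$$
T=\frac1{nt}\sum_{i,j}\Gamma_{ij}\,g(Y_i)f'(Y_j),\qquad T'=\frac1{\sqrt{nt}}\sum_j\zeta_jf'(Y_j).
$$
We will show that $T'$ and $T-\|f\|_2^2/t$ tend to $0$ in $L^1$. The characteristic function $\varphi$ of $(S,Z)$ then satisfies $\partial_y\varphi=-y\varphi+o(1)$ and $\partial_x\varphi(x,0)=-xt^{-1}\|f\|_2^2\,\varphi(x,0)+o(1)$, locally uniformly. Integrating these two equations gives the claim.

Write $f'(y)=h'(y)-h_1=h_2y+\psi(y)$, with $\psi=(h')^{[2]}$. For $w=O(1/\sqrt L)$, the function $h'(\cdot+w)$ is $\sqrt L/\epsilon$ times the indicator of a set of Gaussian measure at most $Ct$. Let $\psi_w=(h'(\cdot+w))^{[2]}$. For two such shifts $w,w'$, Lemma~\ref{lem:cov} and the Cauchy-Schwarz inequality in Mehler's formula give
\begin{equation}\label{eq:psi}
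\|\psi_w\|_2^2\leq C_\epsilon Lt,\qquad|\E\psi_w(Y_j)\psi_{w'}(Y_k)|\leq C_\epsilon Lt^2\omega_{jk}\quad(j\neq k).
\end{equation}
Using $L|\zeta_j\zeta_k|\leq1$ and \eqref{eq:eta}, we obtain
$$
\E T'^2\leq\frac{C_\epsilon}{nt}\Big(t^2L^2\Lambda^2+Lt\Lambda+t^2\sum_{j,k}\omega_{jk}\Big)\to0 .
$$
We split $T$ into the diagonal terms, the strong pairs ($i\neq j$, $L|\Gamma_{ij}|>1$) and the weak pairs ($i\neq j$, $L|\Gamma_{ij}|\leq1$).

\emph{Step 3: the diagonal and the strong pairs.} Since $g_0(y)\phi(y)$ is the covariance of $h$ and $\ind{\cdot\geq y}$,
\begin{equation}\label{eq:g0}
0\leq g_0(y)\phi(y)\leq\min\{t\,\Phi(-y),\Phi(y)\}.
\end{equation}
As $\E(gf')=\|f\|_2^2$, the diagonal part of $T$ has mean $(|J|/n)\|f\|_2^2/t$. To bound its variance, write $gf'=gh'-h_1g$. By \eqref{eq:phi} and \eqref{eq:g0}, $|gh'|\leq C_\epsilon\mathbf 1_{I_\epsilon}$, so Lemma~\ref{lem:cov} gives
$$
\var\Big(\frac1{nt}\sum_i(gh')(Y_i)\Big)\leq C_\epsilon\Big(\frac1{nt}+\sqrt\Delta+\Delta\Big)\to0 .
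$$
Also $|\cov(g(Y_i),g(Y_j))|\leq t|\Gamma_{ij}|$, so the variance of $(nt)^{-1}h_1\sum_ig(Y_i)$ is at most $C(1/n+\sqrt\Delta)$. The diagonal part minus $\|f\|_2^2/t$ thus tends to $0$ in $L^2$.

For a strong pair, we use the signs $g_0,h'\geq0$ and the identity $\Gamma_{ij}\E[g_0(Y_i)h'(Y_j)]=\cov(h(Y_i),h(Y_j))$. With Lemma~\ref{lem:cov}, they give
$$
|\Gamma_{ij}|\,\E|g(Y_i)f'(Y_j)|\leq|\cov(h(Y_i),h(Y_j))|+3h_1^2|\Gamma_{ij}|\leq Ct^2\omega_{ij}.
$$
By \eqref{eq:eta}, the strong pairs contribute at most $C\eta$ in $L^1$.

\emph{Step 4: the weak pairs, nonlinear part.} Let $B_{ij}=\Gamma_{ij}$ for weak pairs and $B_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:B}
L|B_{ij}|\leq1,\qquad\beta_i:=tL^2\sum_jB_{ij}^2\leq\sqrt\eta,\qquad tL^2\|B\|_F^2\leq n\eta .
\end{equation}
The weak pairs contribute $T_1+T_2$, where
$$
T_1=\frac1{nt}\sum_ig(Y_i)\sum_jB_{ij}\psi(Y_j),\qquad T_2=\frac{h_2}{nt}\sum_{i,j}B_{ij}\,g(Y_i)Y_j .
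$$
Let $\bar z=\max(z,1)\leq C\sqrt L$. By \eqref{eq:g0}, $g_0(y)\phi(y)$ is at most $Ct\phi(y)$ for $y\leq0$, at most $Ct\int_0^{\bar z}\phi(y-s)\,ds$ for $0\leq y\leq\bar z$, and at most $Ct\phi(y-\bar z)$ for $y\geq\bar z$. Hence $|g(y)|\leq\int e^{sy-s^2/2}\,\Pi(ds)$ for a positive measure $\Pi$ on $[0,\bar z]$ of mass at most $Ct\sqrt L$. The density $e^{sY_i-s^2/2}$ shifts $Y$ by $s\Gamma_{\cdot i}$ and leaves its covariance unchanged. So, for any measurable $\Psi\geq0$,
\begin{equation}\label{eq:shift}
\E\big[|g(Y_i)|\Psi(Y)\big]\leq Ct\sqrt L\sup_{0\leq s\leq\bar z}\E\,\Psi(Y+s\Gamma_{\cdot i}).
\end{equation}
It follows that
$$
\E|T_1|\leq\frac Cn\sum_i\sup_{0\leq s\leq\bar z}\|\Xi_{i,s}\|_2,\qquad \Xi_{i,s}=\sqrt L\sum_jB_{ij}\psi(Y_j+sB_{ij}).
$$
For $w=sB_{ij}$ we have $|w|\leq C\sqrt L|B_{ij}|\leq C/\sqrt L$. Write $\psi(y+w)=A_0(w)+A_1(w)y+\psi_w(y)$, where
$$
A_0(w)=\int h'(x)\{\phi(x-w)-\phi(x)\}\,dx-h_2w,\qquad A_1(w)=-\int h'(x)\{\phi'(x-w)-\phi'(x)\}\,dx .
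$$
By \eqref{eq:phi}, $|A_0(w)|\leq CtL^{3/2}|B_{ij}|$ and $|A_1(w)|\leq CtL^2|B_{ij}|$. Put $\beta_i'=t^2L^2\sum_{j,k}|B_{ij}B_{ik}|\omega_{jk}$. We bound the three corresponding parts of $\Xi_{i,s}$. The constant part is at most $C\beta_i$ in modulus. Since $L|\Gamma_{jk}|\leq1+\omega_{jk}$ for $j\neq k$, the linear part has variance at most
$$
C\sum_{j,k}(tL^2B_{ij}^2)(tL^2B_{ik}^2)\,L|\Gamma_{jk}|\leq C(\beta_i+\beta_i^2+\beta_i').
$$
By \eqref{eq:psi}, the remaining part has variance at most $C_\epsilon(\beta_i+\beta_i')$. Finally, $tL^2\sum_i|B_{ij}B_{ik}|\leq\sqrt{\beta_j\beta_k}\leq\sqrt\eta$, so $n^{-1}\sum_i\beta_i'\leq\eta^{3/2}$ by \eqref{eq:eta}. Therefore $\E|T_1|\to0$.

\emph{Step 5: the weak pairs, linear part.} Represent $Y_i=\langle e_i,\xi\rangle$, with $\xi$ a standard Gaussian vector, and consider the vector field $V(\xi)=\sum_{i,j}B_{ij}g(Y_i)e_j$. Then $T_2=h_2\langle V,\xi\rangle/(nt)$ and $\operatorname{div}V=\sum_{i,j}B_{ij}^2g'(Y_i)$. From $g'=yg-f$ and \eqref{eq:shift} we get $\E|g'|\leq CtL$. By \eqref{eq:B},
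$$
\frac{|h_2|}{nt}\,\E|\operatorname{div}V|\leq\frac{CtL^2}n\|B\|_F^2\leq C\eta .
$$
Integrating by parts twice gives $\E(\langle V,\xi\rangle-\operatorname{div}V)^2=\E|V|^2+\E\tr\{(\nabla V)^2\}$. By the Hermite expansion of $g$, this is at most
$$
\E|V|^2+\E\|\nabla V\|_F^2=\tr(B\Gamma BN),\qquad\text{where } N_{ik}=\sum_{\ell\geq2}\frac{h_\ell^2}{\ell!}\Gamma_{ik}^{\ell-1}.
$$
The matrix $N$ is positive semidefinite by Schur's product theorem, so $\tr(B\Gamma BN)\leq\Lambda\tr(B^2N)$. We have $N_{ii}\leq t$. By Lemma~\ref{lem:cov}, $|N_{ik}|\leq Ct^2L^2|B_{ik}|$ for weak pairs and $|N_{ik}|\leq Ct^2L\omega_{ik}$ for strong pairs. Moreover $\|B^2\|_F\leq\|B\|_F^2$ and $|(B^2)_{ik}|\leq\sqrt\eta/(tL^2)$. Hence, once $\eta\leq1\leq nt$,
$$
\tr(B^2N)\leq t\|B\|_F^2+Ct^2L^2\|B\|_F^3+\frac{Ct\sqrt\eta}L\sum_{i,k}\omega_{ik}\leq\frac{Cn\sqrt{nt}}L .
$$
With \eqref{eq:eta}, this yields
$$
\Big(\frac{h_2}{nt}\Big)^2\E\big(\langle V,\xi\rangle-\operatorname{div}V\big)^2\leq C\,\frac{L^2}{n^2}\cdot\frac{\sqrt{n\eta/t}}L\cdot\frac{n\sqrt{nt}}L=C\sqrt\eta .
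$$
Thus $\E|T_2|\to0$, which ends the proof.
\end{proof}

\section{Discussion: the scope of Theorem~\ref{th:gen}}\label{sec:disc}

When the parameters are fixed, $\Delta_0$ is of the order of the mean squared correlation between nulls. The condition $\Delta_0=o(v_0)$ is then the vanishing second order condition of \citet{DR2016}, restricted to the nulls. Their Corollary~4.1 obtains \eqref{eq:clt} with a further condition on fourth powers (or with polynomial margins in the rates), and with comparable rates in the two groups. It is a special case of Theorem~\ref{th:gen}(i). They suspected the fourth-power condition to be unnecessary, and this is confirmed as far as the FDP is concerned.

When $t\to0$, correlations of constant order are allowed as well. Suppose that $|\Gamma_{ij}|\leq r<1$ for $i\neq j$ and that $\max_i\sum_j\Gamma_{ij}^2$ is bounded, as for autoregressive noise or blocks of bounded size. Then $ns\Delta=O(L_s^2s^{(1-r)/(1+r)})$ in \eqref{eq:def}. Hence $\Delta_0=o(v_0)$ and $v_1=O(\sqrt{v_0})$, and \eqref{eq:clt} holds wherever the alternatives are located.

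The condition $\Delta_0=o(v_0)$ cannot be dropped. Take $Y_i=\pm\sqrt{\rho_m}\,U+\sqrt{1-\rho_m}\,\xi_i$, with deterministic signs that are balanced among the nulls. Let $t\to0$ and $(m_0t)^{-1/2}\ll\rho_mL\ll1$. Then $v_0\sim(\rho_mL)^2$ and $v_1=O(\sqrt{v_0})$, so \eqref{eq:lin} holds. The component of degree one in \eqref{eq:lin} is negligible because the signs are balanced, and so are those of degree at least three, by Lemma~\ref{lem:cov}. Since $\bar H_2/\rho_m\to U^2-1$ in $L^2$ and $c_2(t)/(2t)\sim L$, we get
$$
(\rho_mL)^{-1}\big(\FDP/a_m-1\big)\leadsto U^2-1 .
$$

The log-normal law in Theorem~\ref{th:main}(ii) is the simplest instance of \eqref{eq:crit}. Let $\xi$ be a centered Gaussian process on $[0,1]$ with continuous covariance $K$. Number the nulls from $1$ to $m_0$, and let $Y_i$ be $\xi(i/m_0)/\sqrt{2L}$ plus independent Gaussian noise, with $t\to0$. Then $\Delta_0=O(1)$. Up to an error of variance $O(L^\ell/m_0)$, $(2L)^{\ell/2}\bar H_\ell$ is a Riemann sum of the $\ell$-th Wick power of $\xi$. By \eqref{eq:low}, $M_m$ converges to
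$$
M(w)=\int_0^1e^{w\xi(x)-w^2K(x,x)/2}\,dx,
$$
the total mass of a Gaussian multiplicative chaos \citep{Kah1985}.

Some situations are not covered here. One is that of a bounded $m_0t$, and another is that of signals with $\mu=o(\sqrt L)$. Outside the equi-correlated model, we also do not describe the limit of the FDP when $\Delta_0$ is unbounded.

\end{document}
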